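# Exact ℓ₁ Certified Regions: Randomized Smoothing That Is Tight in Every Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian smoothing, the perturbations that can be certified from class probabilities form exactly an ℓ₂ ball. The tight ℓ₁ certificates for Laplace and uniform noise leave certifiable points outside their ball, a gap attributed to the asymmetry of ℓ₁. We construct an explicit i.i.d. noise whose certified region is exactly an ℓ₁ ball, in every dimension, for binary and multi-class classification. Up to a fixed radius, its guarantee depends on a perturbation only through its ℓ₁ norm. In dimension at least two, no log-concave or Sobolev density has this symmetry.

We also treat all norms. Among noises whose total variation distance from their shifts obeys a Hölder bound, one that is symmetric near the origin exists if and only if the norm embeds isometrically in $L_\gamma$ for some $0<\gamma\le1$. For $\ell_p^d$ this means $p\le2$ or $d\le2$. These results concern the shape of the certified region. We claim no larger radius at a given variance.

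## 1 Introduction

A robustness certificate proves that no perturbation in some region can change a prediction. Randomized smoothing provides such certificates for arbitrary classifiers by adding noise to the input and returning the most likely label. For Gaussian noise, Cohen et al. (2019) settled what the label probabilities imply. Every perturbation inside a certain ℓ₂ ball is harmless, and every perturbation outside it defeats some classifier with those probabilities.

Teng et al. (2019) sought the same for ℓ₁. They observed that the overlap of two ℓ₁ balls depends on the direction of the shift, called the norm *asymmetric*, and looked for the worst direction. Under Laplace noise it is a coordinate axis, which gives the optimal binary radius $-\lambda\log[2(1-P_A)]$. In other directions this certificate is far from tight: along the diagonal, the certifiable ℓ₁ distance grows like $\sqrt d$ or faster.

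This leaves open whether the asymmetry belongs to the norm or to the noise. For ℓ₂, rotations make all directions equivalent. The isometry group of ℓ₁ is finite, so invariance cannot do the same there.

In this work, we show that invariance is not needed. Freezing a few random binary digits of a uniform variable, and recording which ones in an offset, gives a noise whose certified region is exactly an ℓ₁ ball (Theorem 2). Some irregularity is unavoidable, since log-concave and Sobolev densities never treat all ℓ₁ directions alike when $d\ge2$ (Theorem 3). For general norms, under a Hölder condition, symmetric noise exists precisely for the subspaces of $L_\gamma$, $0<\gamma\le1$. It can then be made symmetric on any prescribed bounded range of perturbations (Theorem 1).

## 2 Related Work

**Randomized smoothing.** Lecuyer et al. (2019) derived certificates from differential privacy. Optimal ℓ₁ radii are known for uniform noise (Lee et al., 2019), Laplace noise (Teng et al., 2019) and all even i.i.d. log-concave noises (Yang et al., 2020). These results identify the largest ball inside the certified region. Yang et al. also use cotype to limit the radius for $\ell_p$, $p>2$. Levine & Feizi (2021) obtain ℓ₁ certificates from non-additive noise. We consider additive noise only.

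**Tightness in all directions.** In differential privacy, Awan & Dong (2022, Remark 4.5) suggest asking that a trade-off bound be attained at every unit vector. They note that Gaussian noise does this for elliptical norms. Our noises do it for all subspaces of $L_\gamma$, although we do not impose their other conditions on a canonical noise.

**Overlaps of translates.** The overlap of a simplex with its translate depends only on the norm defined by its difference body (Rogers & Shephard, 1957). A centrally symmetric convex body has this property only if it is an ellipsoid (Meyer et al., 1993). The random binning features of Rahimi & Recht (2007) write $e^{-\|\delta\|_1}$ as an average of overlaps of boxes. That would give a symmetric scheme if the classifier were told which box had been drawn. Additive noise has no such side channel, and $\mathbb R^d$ can hold only countably many disjoint boxes. Our main task is to replace continuous averages by countable ones with no error.

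**Norm-dependent positive definite functions.** The necessity part of Theorem 1 is a local variant of scaling arguments from this subject. See Koldobsky (2009) for the history.

## 3 Preliminaries

A *noise* is a random vector $X$ in $\mathbb R^d$ with density $q$. We place the input at the origin. We write $|\cdot|$ for both Euclidean length and volume. If a class has probability at least $P$, its worst-case probability after a perturbation $\delta$ is
$$\rho_\delta(P)=\inf\{\mathbb E h(X+\delta):\ h:\mathbb R^d\to[0,1],\ \mathbb E h(X)\ge P\}.$$
The total variation distance between $X$ and $X+\delta$ is $\mathrm{TV}(\delta)=\sup_P\,(P-\rho_\delta(P))$.

**Definition 1 (symmetric noise).** *A noise is symmetric for $\|\cdot\|$ up to radius $r$ if $\rho_\delta=\rho_{\delta'}$ whenever $\|\delta\|=\|\delta'\|\le r$. It is $\beta$-Hölder if $\mathrm{TV}(\delta)\le C\|\delta\|^\beta$ for some $C$.*

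Every density of bounded variation is 1-Hölder.

**Definition 2 (certified region).** *Let $0<P_B<P_A$ and $P_A+P_B\le1$. Consider all classifiers $f$ with finitely many labels such that*
$$\mathbb P(f(X)=c_A)\ge P_A,\qquad \max_{c\ne c_A}\mathbb P(f(X)=c)\le P_B.$$
*The certified region $\mathcal C$ is the set of $\delta$ such that, for each of these $f$, the unique most likely value of $f(X+\delta)$ is $c_A$.*

Throughout, $s=(P_A-P_B)/2\in(0,\frac12)$. The binary case is $P_B=1-P_A$.

Define the *overlap* $O(\delta)=\mathbb P(q(X+\delta)>0)$. Call $\delta$ *flat* if $q(x)=q(x+\delta)$ at almost every $x$ where both are positive. The following lemma is the Neyman–Pearson argument for this situation. Its proof is in Appendix A.

**Lemma 3.1.**

1. *If $\delta$ is flat and $\tau=1-O(\delta)$, then $\rho_\delta(P)=(P-\tau)_+$, and $\delta\in\mathcal C$ if and only if $\tau<s$.*
2. *For any $\delta$, if $O(\delta)\le\frac12$ then $\delta\notin\mathcal C$.*

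For a bounded set $A$ of positive volume, the *covariogram* $g_A(\delta)=|A\cap(A-\delta)|/|A|$ is even and continuous. The next lemma holds because a short shift cannot move a point from one set to another.

**Lemma 3.2.** *Let $A_1,A_2,\dots$ be bounded sets of positive volume, translated to mutual distance greater than $r_0$. Let $q=\sum_j\pi_j\mathbf 1_{A_j}/|A_j|$, where $\pi_j\ge0$ and $\sum_j\pi_j=1$. Then every $|\delta|\le r_0$ is flat, and $O(\delta)=\sum_j\pi_jg_{A_j}(\delta)$.*

Finally, for $0<\gamma\le2$, a norm on $\mathbb R^d$ embeds isometrically in $L_\gamma$ if and only if $\exp(-\|\cdot\|^\gamma)$ is positive definite (Bretagnolle et al., 1966).

## 4 Main Results

### 4.1 Symmetric noise for general norms

**Theorem 1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$.*

*(a) Suppose it embeds isometrically in $L_\gamma$, and let $0<\beta<\gamma\le1$. There is a continuous, strictly increasing $\Psi$ on $[0,\infty)$, with $0\le\Psi(t)\le Ct^\beta$ and $\sup\Psi>\frac12$, such that for every $r<\infty$ some noise satisfies*
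$$\rho_\delta(P)=\big(P-\Psi(\|\delta\|)\big)_+\qquad\text{for all }P\text{ and all }\|\delta\|\le r.$$
*For this noise and all $P_A,P_B$, a perturbation with $\|\delta\|\le r$ is certified if and only if $\|\delta\|<\Psi^{-1}(s)$.*

*(b) Suppose some $\beta$-Hölder noise, $\beta>0$, is symmetric up to a positive radius. Then the norm embeds isometrically in $L_\gamma$ for some $\gamma\in[\beta,1]$.*

**Remarks.**

1. The spaces $\ell_p^d$ with $1\le p\le2$ embed in $L_1$, as do all normed planes (Lindenstrauss, 1964). For $2<p\le\infty$ and $d\ge3$, $\ell_p^d$ embeds in no $L_\gamma$ with $0<\gamma\le2$ (Misiewicz, 1989; Koldobsky, 1991). Hence $\ell_p^d$ has a Hölder symmetric noise if and only if $p\le2$ or $d\le2$.
2. The exponents match. The supremum of the attainable $\beta$ equals the supremum of the $\gamma\le1$ for which the norm embeds.
3. For images, $r$ can be the diameter of the input domain, so that (a) covers every feasible perturbation.

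**Proof sketch** (the full proof is in Appendix B). Part (b) rescales the $L_1$ metric $\mathrm{TV}$ near the origin. Part (a) has three steps.

1. *Where does dependence on the norm come from?* If the rows of a matrix $M$ are independent stable vectors associated with the norm, the law of $M\delta$ depends only on $\|\delta\|$. Averaging covariograms over $M$ gives a norm-dependent continuous mixture.
2. *How do we make the mixture countable?* We discretize it using smooth, positively curved bodies. Their Fourier decay makes the error small in a weighted supremum norm.
3. *How do we remove the error?* We hold in reserve a mixture of stripe patterns of all frequencies. Möbius inversion expresses any small error as a small reweighting of these stripes. We spend half of the reserve, discretize again, and iterate.

### 4.2 An explicit noise for the ℓ₁ case

For ℓ₁ we can do better: the noise is i.i.d., the radius has a closed form, and the region is exact on all of $\mathbb R^d$.

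Let $J\subset\{1,2,\dots\}$ contain each $j$ independently with probability
$$\theta_j=1-\operatorname{sech}(2^{-j}\ln2).$$
Since $\theta_j\le4^{-j}$, the set $J$ is almost surely finite. Put
$$A_J=\{x\in[0,2):\ \text{the binary digit of weight }2^{-j}\text{ in }x\text{ is }0\text{ for all }j\in J\}.$$
List the finite sets as $J_0=\emptyset,J_1,J_2,\dots$ in order of non-increasing probability $\pi_n$. Let $o_0=0$, and $o_n=4(2n-1)$ for $n\ge1$. The *frozen-digit noise* of scale $\lambda$ draws $J=J_n$, then draws $U$ uniformly from $A_J$, and returns $\lambda(o_n+U)$.

**Theorem 2 (exact ℓ₁ region).** *The frozen-digit noise has finite moments of all orders. Apply it independently to each of $d\ge1$ coordinates. The result is symmetric for ℓ₁ up to radius $\lambda$, and for all $P_A,P_B$,*
$$\mathcal C=\{\delta\in\mathbb R^d:\|\delta\|_1<R\},\qquad R=-\lambda\log_2\Big(1-\frac{P_A-P_B}{2}\Big).$$

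**Proof sketch** (the full proof is in Appendix C). Overlaps multiply across coordinates, so for $\lambda=1$ we want the one-dimensional overlap to equal $2^{-|t|}$ on $[-1,1]$. Uniform noise has linear overlap, whose value at a midpoint is the arithmetic mean of the endpoint values. Freezing digit $j$ removes the overlap at odd multiples of $2^{-j}$ and changes nothing at coarser dyadic points. The probability $\theta_j$ turns the arithmetic mean into the geometric mean.

The next theorem shows that the usual smoothing distributions cannot be symmetric.

**Theorem 3 (regular noise is asymmetric).** *Let $d\ge2$. If $q$ is log-concave, or belongs to the Sobolev space $W^{1,1}(\mathbb R^d)$, then it is not symmetric for ℓ₁ up to any positive radius. The coordinates need not be independent.*

**Proof sketch** (the full proof is in Appendix D). Symmetry forces $\nabla q=0$ almost everywhere. This leaves uniform noise on a convex body. First-order terms show that the body is a box, and boxes fail at second order.

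### 4.3 Method comparison

Table 1 gives the certified ℓ₁ distance in two directions in the binary case, where $s=P_A-\frac12$.

**Table 1: Certified ℓ₁ distance by direction**

| Noise | Along $e_1$ | Along $(1,\dots,1)$ |
|---|---|---|
| Gaussian (Cohen et al.) | $\sigma\Phi^{-1}(P_A)$ | $\sqrt d\,\sigma\Phi^{-1}(P_A)$ |
| Laplace (Teng et al.) | $-\lambda\ln(1-2s)$ | at least $2\lambda s\sqrt d$ |
| Uniform on $[-\lambda,\lambda]^d$ (Lee et al.) | $2\lambda s$ | $2\lambda d\,(1-(1-s)^{1/d})$ |
| Frozen-digit | $-\lambda\log_2(1-s)$ | $-\lambda\log_2(1-s)$ |

For Laplace noise, a shift by $\lambda x$ in one coordinate has KL divergence $|x|+e^{-|x|}-1\le x^2/2$. Pinsker's inequality gives $\mathrm{TV}(\delta)\le|\delta|/(2\lambda)$, and $\mathrm{TV}(\delta)<s$ suffices for certification.

The uniform row follows from Lemma 3.1. The ratio of its entries exceeds 1 for $d\ge2$, and approaches $2\ln2$ as $d\to\infty$ and $s\to\frac12$. Uniform noise still has the better radius at equal variance. The frozen-digit noise loses a factor bounded independently of $d$ and $s$, since its variance is a fixed multiple of $\lambda^2$ and $R\ge\lambda s/\ln2$.

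## 5 Conclusion

An additive i.i.d. noise can make the ℓ₁ certificate tight in every direction, as Gaussian noise does for ℓ₂. Under a Hölder condition, the norms that admit a symmetric noise are exactly those that embed in some $L_\gamma$, $0<\gamma\le1$. We do not know whether that condition can be dropped, or whether $\beta=1$ is attainable for every subspace of $L_1$. Our ℓ₁ radius stays bounded as $P_A\to1$, and exactness with an unbounded radius also remains open.

## A Proof of Lemma 3.1

Let $\delta$ be flat and $Y=X+\delta$. Partition $\mathbb R^d$ into
$$N=\{q>0,\ q(\cdot-\delta)>0\},\qquad U=\{q>0\}\setminus N,\qquad V=\{q=0\}.$$
The laws of $X$ and $Y$ agree on $N$, where both have mass $1-\tau$. The remaining mass of $X$ lies in $U$, and that of $Y$ lies in $V$. Thus $|\mathbb Eh(X)-\mathbb Eh(Y)|\le\tau$ for every $h$ with values in $[0,1]$. This gives $\rho_\delta(P)\ge(P-\tau)_+$. Equality is attained by the union of $U$ with a subset of $N$ of mass $(P-\tau)_+$.

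If $\tau<s$, then $P_A-\tau>P_B+\tau$, so $\delta\in\mathcal C$.

If $\tau\ge s$, let $a=\max(P_A,\tau)$ and define $f$ as follows.

- Assign $c_A$ to $U$ and to a part of $N$ of mass $a-\tau$.
- Assign $c_B$ to $V$ and to a further part of $N$ of mass $\min(P_B,1-a)$.
- Split the rest of $N$ among finitely many new labels, each of mass at most $P_B$. Nothing is left in the binary case.

This $f$ satisfies the constraints of Definition 2. If $\tau\le P_A$, then under $Y$ the class $c_B$ has probability $P_B+\tau$, which is at least the probability $P_A-\tau$ of $c_A$. If $\tau>P_A$, then $c_A$ has probability zero under $Y$. In both cases $\delta\notin\mathcal C$.

For part 2, take $f=c_A$ on $\{q>0\}$ and $f=c_B$ elsewhere. ∎

## B Proof of Theorem 1

### B.1 Approximation by countable mixtures

Fix $0<\beta<1$ and a closed Euclidean ball $D$, centered at the origin, that contains $\{\|\delta\|\le r\}$. Put $w(\xi)=(1+|\xi|)^{-d-\beta}$. We use four notions.

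- $\mathcal S$ is the cone of functions on $D$ of the form $\sum_ja_jg_{A_j}$, with $a_j\ge0$ and $\sum_ja_j<\infty$. The sum of the weights is the value at $0$.
- A function $u$ is *$\varepsilon$-small* if $u(\delta)=\int F(\xi)\cos(\xi\cdot\delta)\,d\xi$ on $D$ for some real $F$ with $|F|\le\varepsilon w$. Then $|u|\le\varepsilon\int w$ on $D$.
- A function is *approximable* if, for every $\varepsilon>0$, it equals on $D$ an element of $\mathcal S$ plus an $\varepsilon$-small function.
- A function on $\mathbb R^d$ is *$\Gamma$-regular* if it equals $\int e^{i\xi\cdot\delta}d\mu(\xi)$ for an even positive measure $\mu$ of mass at most $\Gamma$ that has density at most $\Gamma|\xi|^{-d-1}$ on $\{|\xi|\ge1\}$. We call $\mu$ its spectral measure.

Nonnegative multiples of approximable functions are approximable. So is a countable sum $\sum_{n\ge1}\varphi_n$ of approximable functions with $\sum_n\varphi_n(0)<\infty$, as we see by approximating $\varphi_n$ with accuracy $\varepsilon2^{-n}$.

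**Lemma B.1.** *If $\varphi$ and all $\varphi_n$ are $\Gamma$-regular and $\varphi_n\to\varphi$ pointwise on $\mathbb R^d$, then $\varphi-\varphi_n$ is $\varepsilon_n$-small with $\varepsilon_n\to0$.*

*Proof.* Take a real, even $\chi\in C_c^\infty$ equal to 1 on $D$, and let $u_n=\chi\cdot(\varphi-\varphi_n)$. Then $\hat u_n=\hat\chi*(\mu-\mu_n)$, which is uniformly bounded.

For $|\xi|\ge2$, split the convolution according to whether the integration variable $\zeta$ satisfies $|\zeta|\ge|\xi|/2$. Where it does, use the density bound and $\hat\chi\in L^1$. Elsewhere, use the mass bound and the rapid decay of $\hat\chi$. This gives $|\hat u_n(\xi)|\le C(1+|\xi|)^{-d-1}$ uniformly in $n$.

Also $\|\hat u_n\|_\infty\le\|u_n\|_{L^1}\to0$ by dominated convergence. As $\beta<1$, the two bounds imply $\sup|\hat u_n|/w\to0$. Fourier inversion finishes the proof. ∎

Call a set *round* if it is a finite disjoint union of convex bodies with $C^\infty$ boundary and positive Gaussian curvature. Such sets satisfy $|\widehat{\mathbf 1_A}(\xi)|\le C_A|\xi|^{-(d+1)/2}$ (Herz, 1962). The spectral density of $g_A$ therefore obeys
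$$k_A(\xi)=\frac{|\widehat{\mathbf 1_A}(\xi)|^2}{(2\pi)^d|A|}\le C_A'|\xi|^{-d-1}.\tag{1}$$
Let $B$ denote the Euclidean unit ball.

**Lemma B.2.** *The constant 1 is approximable. So is $\int g_A(M\delta)\,d\nu(M)$, for every round $A$ and every finite positive measure $\nu$ on $GL_d(\mathbb R)$.*

*Proof.* We have $g_{nB}\to1$ pointwise. The spectral densities satisfy $n^dk_B(n\xi)\le C|\xi|^{-d-1}$, so Lemma B.1 applies.

For the second claim, countable additivity lets us assume that $\nu$ is carried by a compact set. By (1), the functions $g_A(M\cdot)=g_{M^{-1}A}$ are uniformly regular for $M$ in this set. Choose finitely supported measures on it, of the same mass, that converge weakly to $\nu$. Their mixtures lie in $\mathcal S$ and converge pointwise, so Lemma B.1 applies again. ∎

Next we introduce stripes. Let $T$ be the $2\pi$-periodic function equal to $1-|t|/\pi$ on $[-\pi,\pi]$. Then
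$$T(t)=\frac12+\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\cos kt}{k^2}.\tag{2}$$
For $v\in L^1(\mathbb R^d)$, put $m_v(\delta)=\int v(\zeta)\,T(\zeta\cdot\delta)\,d\zeta$.

**Lemma B.3.** *If $v\ge0$ is integrable, then $m_v$ is approximable.*

*Proof.* By countable additivity, assume that $v$ is bounded and supported in an annulus $a\le|\zeta|\le2a$, $a>0$. With $dU$ the Haar probability measure on the orthogonal group, define
$$\mathcal A\varphi(\delta)=\int_a^{2a}\!\!\int\tilde v(t,U)\,\varphi(tU^{\top}\delta)\,dU\,dt,\qquad\tilde v(t,U)=\omega_d\,t^{d-1}v(tUe_1),$$
where $\omega_d$ is the area of the unit sphere. For $\varphi_0(\delta)=T(\delta_1)$, polar coordinates give $\mathcal A\varphi_0=m_v$.

*Step 1: averaging gives regularity.* Let $\varphi$ be the characteristic function of an even probability measure $\mu$, with $1-\varphi(\delta)\le\Lambda|\delta|$. For a standard Gaussian vector $\Xi$ and $b>0$,
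$$(1-e^{-1/2})\,\mu(|\zeta|\ge b)\le\int\big(1-e^{-|\zeta|^2/(2b^2)}\big)\,d\mu=\mathbb E[1-\varphi(\Xi/b)]\le\frac{\Lambda\sqrt d}{b}.$$
The spectral measure of $\mathcal A\varphi$ is the image of $\tilde v\,dU\,dt\,d\mu(\zeta)$ under $(t,U,\zeta)\mapsto tU\zeta$. It has mass $\int v$.

For fixed $\zeta\ne0$, the image of $dU\,dt$ lives on the shell $a|\zeta|\le|\xi|\le2a|\zeta|$. Its density there is $(\omega_d|\zeta||\xi|^{d-1})^{-1}\le2a/(\omega_d|\xi|^d)$. Since $\tilde v$ is bounded, the spectral density of $\mathcal A\varphi$ away from the origin is at most
$$C|\xi|^{-d}\,\mu\big(|\zeta|\ge|\xi|/(2a)\big)\le C'|\xi|^{-d-1}.$$
So $\mathcal A\varphi$ is $\Gamma$-regular, with $\Gamma$ depending only on $\Lambda$, $d$, $a$ and $v$.

*Step 2: rounding the stripes.* For $n\ge2$, let $Q_n=[0,\pi]\times[0,n]^{d-1}$. Choose a round convex body $K_n\subset Q_n$ with $|K_n|\ge(1-1/n)|Q_n|$ (Schneider, 2014, §3.4). Let
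$$A_n=\bigcup_{j=0}^{n-1}(K_n+2\pi je_1).$$
With $Q_n$ in place of $K_n$, the covariogram factors over coordinates and tends pointwise to $T(\delta_1)$. Passing to $K_n$ changes it by $O(1/n)$. Hence $g_{A_n}\to\varphi_0$ pointwise.

The volume of $K_n\setminus(K_n-\delta)$ is at most $|\delta|$ times the area of the projection of $K_n$ along $\delta$. That area is at most the surface area of $Q_n$, which is $O(|K_n|)$. Therefore
$$1-g_{A_n}(\delta)\le1-g_{K_n}(\delta)\le\Lambda|\delta|$$
with $\Lambda$ independent of $n$. The limit $\varphi_0$ obeys the same bound.

By Step 1 and Lemma B.1, $m_v-\mathcal Ag_{A_n}$ is $\varepsilon_n$-small with $\varepsilon_n\to0$. Each $\mathcal Ag_{A_n}$ is approximable by Lemma B.2, so $m_v$ is approximable. ∎

### B.2 From approximation to equality

The iteration below is the one familiar from the open mapping theorem.

**Lemma B.4.** *Let $H=1+m_w$. If $\varphi$ is approximable and $c>0$, then $\varphi+cH\in\mathcal S$.*

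*Proof.* We first find $\varepsilon_0>0$ such that $H/2+u$ is approximable for every $\varepsilon_0$-small $u$. Let $b_k$ denote the Möbius function. Möbius inversion of (2) gives
$$\cos t=\frac{\pi^2}4\sum_{k\text{ odd}}\frac{b_k}{k^2}\Big(T(kt)-\frac12\Big).$$
Thus, if $u=\int F(\xi)\cos(\xi\cdot\delta)\,d\xi$ with $|F|\le\varepsilon_0w$, then
$$u=m_v-\frac12\int v,\qquad v(\zeta)=\frac{\pi^2}4\sum_{k\text{ odd}}b_k\,k^{-2-d}F(\zeta/k).$$
Since $w(\zeta/k)\le k^{d+\beta}w(\zeta)$, we have $|v|\le C_\beta\varepsilon_0w$, where $C_\beta=\frac{\pi^2}4\sum_kk^{\beta-2}<\infty$. Choose $\varepsilon_0$ with $C_\beta\varepsilon_0\le\frac12$ and $C_\beta\varepsilon_0\int w\le1$. Then in
$$H/2+u=\frac12\Big(1-\int v\Big)+m_{w/2+v},$$
both the constant and the function $w/2+v$ are nonnegative. The sum is approximable by Lemmas B.2 and B.3.

Now write $\varphi=\sigma+cu_0$, where $\sigma\in\mathcal S$ and $u_0$ is $\varepsilon_0$-small. Given an $\varepsilon_0$-small $u_n$, approximate with accuracy $\varepsilon_0/2$ to get
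$$H/2+u_n=\sigma_n+u_{n+1}/2,$$
where $\sigma_n\in\mathcal S$ and $u_{n+1}$ is $\varepsilon_0$-small. By induction,
$$H+u_0=\sum_{n<N}2^{-n}\sigma_n+2^{-N}(H+u_N)\quad\text{on }D.$$
The last term tends to zero uniformly, and evaluation at $0$ shows that the total weight is finite. So $H+u_0\in\mathcal S$, and $\varphi+cH=\sigma+c(H+u_0)\in\mathcal S$. ∎

### B.3 Proof of part (a)

Let $Z$ have characteristic function $\exp(-\|\delta\|^\gamma)$. Then $Z\cdot\delta$ has the law of $\|\delta\|S$, where $\mathbb Ee^{itS}=e^{-|t|^\gamma}$. By Fourier inversion, $Z$ has a continuous density $p$ with $p(0)>0$.

Let $M$ have $d$ independent rows distributed as $Z$. It is almost surely invertible. The vector $M\delta$ has the law of $\|\delta\|\mathbf S$, where $\mathbf S$ consists of $d$ independent copies of $S$.

Let $Y$ be an independent variable with density $\beta y^{-1-\beta}$ on $[1,\infty)$. The density of $YZ$ satisfies
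$$v(\zeta)=\int_1^\infty\beta y^{-1-\beta-d}\,p(\zeta/y)\,dy\ge c\,w(\zeta)$$
for some $c\in(0,1]$. To see this, choose $c_1\in(0,1]$ such that $p\ge p(0)/2$ on $c_1B$, and integrate over $y\ge(1+|\zeta|)/c_1$.

Define
$$G(\delta)=\tfrac12\,\mathbb Eg_B(M\delta)+\tfrac14\big(1+m_v(\delta)\big).$$
Then
$$G=\Big[\tfrac12\,\mathbb Eg_B(M\cdot)+\tfrac{1-c}4+\tfrac14m_{v-cw}\Big]+\tfrac c4H.$$
The bracket is approximable by Lemmas B.2 and B.3, so $G\in\mathcal S$ by Lemma B.4. Its weights sum to $G(0)=1$. Lemma 3.2 now gives a noise for which every $\delta\in D$ is flat and $O(\delta)=G(\delta)$.

We have $1-G(\delta)=\Psi(\|\delta\|)$, where
$$\Psi(t)=\tfrac12\big(1-\mathbb Eg_B(t\mathbf S)\big)+\tfrac14\big(1-\mathbb ET(tYS)\big).$$
This function is continuous and does not depend on $r$. The term $\mathbb Eg_B(t\mathbf S)$ is non-increasing and tends to $0$. By (2),
$$\mathbb ET(tYS)=\frac12+\frac4{\pi^2}\sum_{k\text{ odd}}k^{-2}\,\mathbb Ee^{-(ktY)^\gamma},$$
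which decreases strictly from $1$ to $\frac12$. So $\Psi$ increases strictly from $0$ to $\frac58$.

Finally, $1-g_B(x)\le C|x|^\beta$, and for real $x$,
$$\mathbb E[1-T(xY)]\le\mathbb E\min(1,|x|Y)\le\frac{|x|^\beta}{1-\beta}.$$
Since $\beta<\gamma$, we have $\mathbb E|S|^\beta<\infty$, and hence $\Psi(t)\le Ct^\beta$. Lemma 3.1 gives the remaining claims. ∎

### B.4 Proof of part (b)

Fix $e$ with $\|e\|=1$, and let $\Psi(t)=\mathrm{TV}(te)$. This function is continuous, subadditive, at most 1, and positive for $t>0$. By symmetry, $\mathrm{TV}(\delta)=\Psi(\|\delta\|)$ for small $\delta$. Since $\Psi(1/n)\ge\Psi(1)/n$, the exponent
$$\gamma=\sup\{b:\Psi(t)=O(t^b)\text{ as }t\to0\}$$
lies in $[\beta,1]$.

Take finitely many points $x_i$ and reals $c_i$ with $\sum_ic_i=0$, and put $a_{ij}=\|x_i-x_j\|$. The $L_1$ distance is of negative type. Applying this to the densities $q(\cdot-tx_i)$ gives $t_0>0$ such that
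$$\sum_{i,j}c_ic_j\Psi(ta_{ij})\le0\qquad(0<t\le t_0).\tag{3}$$

Fix $0<\eta<\gamma$. By the definition of $\gamma$, we have $\Psi(t)=O(t^{\gamma-\eta/2})$, and there are $t_n\to0$ with $\Psi(t_n)\ge t_n^{\gamma+\eta/2}$. The integrals
$$I_n(a)=\int_0^\infty\Psi(ta)\,t^{-1-\gamma}\min(t/t_n,\,t_n/t)^\eta\,dt$$
are therefore finite. We have $I_n(0)=0$. For $a>0$, a change of variables gives
$$a^\gamma e^{-\eta|\ln a|}\le I_n(a)/I_n(1)\le a^\gamma e^{\eta|\ln a|}.\tag{4}$$

Integrating $\Psi(t_n)\le\Psi(t)+\Psi(t_n-t)$ over $[0,t_n]$ gives $\int_0^{t_n}\Psi\ge t_n\Psi(t_n)/2$. Hence
$$I_n(1)\ge t_n^{-1-\gamma}\int_0^{t_n}\Psi\ge\tfrac12t_n^{\eta/2}.$$
The range $t>t_0$ contributes only $O(t_n^\eta)=o(I_n(1))$ to each $I_n(a)$. So (3) yields
$$\limsup_n\sum_{i,j}c_ic_j\,I_n(a_{ij})/I_n(1)\le0.$$
Using (4) and letting $\eta\to0$, we obtain $\sum_{i,j}c_ic_j\|x_i-x_j\|^\gamma\le0$. By Schoenberg's theorem, $\exp(-\|\cdot\|^\gamma)$ is positive definite, so the norm embeds in $L_\gamma$. ∎

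## C Proof of Theorem 2

By scaling, take $\lambda=1$. The identity $\prod_{j\ge1}\cosh(x/2^j)=\sinh(x)/x$ gives $\pi_0=\frac43\ln2>0.92$.

**Moments.** For every $a>0$,
$$\sum_n\pi_n^a\le\prod_j(1+\theta_j^a)<\infty.$$
Since $\pi_n$ is non-increasing, $\pi_n=O(n^{-1/a})$. The offsets grow linearly, so all moments are finite.

**Short shifts.** Write $g=g_{A_J}$. We claim that
$$\mathbb Eg(t)=2^{-|t|}\qquad(|t|\le1).\tag{5}$$
Let $E_n\subset2^{-n}\mathbb Z$ be the set of truncations of points of $A_J$ after digit $n$. Then $A_J=E_n+F_n$ for a set $F_n\subset[0,2^{-n})$. For $t\in2^{-n}\mathbb Z$, it follows that
$$g(t)=\frac{\#\{x\in E_n:x+t\in E_n\}}{\#E_n},$$
which depends only on $J\cap\{1,\dots,n\}$.

We prove (5) on $2^{-n}\mathbb Z\cap[0,1]$ by induction. Since $E_0=\{0,1\}$, we have $g(0)=1$ and $g(1)=\frac12$. Now let $t\in(0,1)$ be an odd multiple of $\eta=2^{-n}$.

- If $n\in J$, then $E_n=E_{n-1}\subset2\eta\mathbb Z$, so $g(t)=0$.
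- If $n\notin J$, then $E_n=E_{n-1}\cup(E_{n-1}+\eta)$. For $x\in E_{n-1}$, we have $x+t\in E_n$ exactly when $x+t-\eta\in E_{n-1}$. Likewise $(x+\eta)+t\in E_n$ exactly when $x+t+\eta\in E_{n-1}$. So $g(t)=\frac12\big(g(t-\eta)+g(t+\eta)\big)$.

The values $g(t\pm\eta)$ are independent of the event $n\in J$. Therefore
$$\mathbb Eg(t)=\operatorname{sech}(\eta\ln2)\cdot\frac{2^{-t+\eta}+2^{-t-\eta}}2=2^{-t}.$$
Continuity and evenness give (5). The blocks $[o_n,o_n+2)$ are at distance at least 2 from each other. By Lemma 3.2, every $|t|\le1$ is flat, with one-dimensional overlap $O_1(t)=2^{-|t|}$.

**Long shifts.** We show that $O_1(t)\le\frac12$ for $|t|>1$.

If $1<|t|\le2$, no point moves into another block. Half of $A_J$ lies in $[0,1)$ and half in $[1,2)$, and one of these halves leaves its block.

If $|t|>2$, write $t=4m+y$ with an integer $m\ne0$ and $|y|\le2$. The blocks are $[4a,4a+2)$, where $a$ is zero or a positive odd integer. After the shift, block $a$ can meet only block $a+m$. There are two cases.

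- If $m$ is positive and odd, only block $0$ can meet the support. It meets it in a set of length at most 1, because $|A_J|\le1$ for $J\ne\emptyset$. So $O_1(t)\le\pi_0/2$.
- Otherwise block $0$ misses the support, and $O_1(t)\le1-\pi_0$.

**All dimensions.** We have $O(\delta)=\prod_iO_1(\delta_i)$. If $\|\delta\|_\infty\le1$, then $\delta$ is flat and $O(\delta)=2^{-\|\delta\|_1}$. Lemma 3.1 gives symmetry up to radius 1. It also shows that such a $\delta$ is certified exactly when $1-2^{-\|\delta\|_1}<s$, that is, when $\|\delta\|_1<R$.

If $\|\delta\|_\infty>1$, then $O(\delta)\le\frac12$, so $\delta\notin\mathcal C$. Such a $\delta$ also lies outside the ball, since $R<1$. ∎

## D Proof of Theorem 3

Suppose $q$ is symmetric for ℓ₁ up to some positive radius. For $\kappa\ge0$,
$$\mathbb E\min\Big(\frac{q(X-\delta)}{q(X)},\kappa\Big)=\int\min\big(q(x-\delta),\kappa q(x)\big)\,dx=\inf_P\big[\rho_\delta(P)+\kappa(1-P)\big].$$
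So for small $\delta$, the law of $q(X-\delta)/q(X)$ depends only on $\|\delta\|_1$.

**The gradient vanishes.** Let $V=\nabla q(X)/q(X)$. For each $v$,
$$\frac1t\Big(1-\frac{q(X-tv)}{q(X)}\Big)\to v\cdot V\quad\text{in probability as }t\to0.$$
In the Sobolev case the convergence holds in $L^1$. In the log-concave case it holds almost surely, since $q$ is locally Lipschitz in the interior of its support. In both cases $V$ is integrable, because $q$ has bounded variation.

It follows that for $i\ne j$, the variables $V_i$, $V_j$ and $(V_i\pm V_j)/2$ all have the same law. Take expectations in the identity
$$|a+b|+|a-b|=2|a|+2|b|-2\min(|a|,|b|)\tag{6}$$
with $a=V_i$ and $b=V_j$. This shows that $V_iV_j=0$ almost surely. Consequently
$$\mathbb P(V_i+V_j\ne0)=\mathbb P(V_i\ne0)+\mathbb P(V_j\ne0).$$
These three probabilities are equal, so they vanish. Thus $\nabla q=0$ almost everywhere on $\{q>0\}$.

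**The Sobolev case.** The gradient of a $W^{1,1}$ function also vanishes almost everywhere on its zero set. So $q$ is constant on $\mathbb R^d$, which is impossible.

**The log-concave case.** Now $q$ is uniform on a convex body $K$. Write $n$ for its outer unit normal. Cauchy's projection formula gives
$$\lim_{t\downarrow0}\frac{\mathrm{TV}(tv)}t=\frac1{2|K|}\int_{\partial K}|v\cdot n|.$$
By symmetry and homogeneity, this is a constant multiple of $\|v\|_1$. Applying (6) again, $n_in_j=0$ almost everywhere on $\partial K$ for all $i\ne j$. So almost every normal is parallel to an axis.

A convex body is the intersection of its supporting half-spaces at any dense set of boundary points. Hence $K$ is an axis-parallel box. Comparing shifts along the axes shows that its sides have a common length $a$. But for small $t>0$,
$$\mathrm{TV}(te_1)=\frac ta,\qquad\mathrm{TV}\Big(\frac t2(e_1+e_2)\Big)=\frac ta-\frac{t^2}{4a^2},$$
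although both shifts have ℓ₁ norm $t$. This contradicts symmetry. ∎
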